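# Direct Estimates of the Lyapunov Exponent: Consistency at Logarithmic Evolution Times When the Fastest Direction Carries Entropy

Claude

*Autonomous unpublished manuscript*

We study direct estimates of the dominant Lyapunov exponent $\lambda_1$, which follow neighboring points of a time series of length $N$ as they separate. The data are a bi-Lipschitz image of one typical orbit of a $C^2$ diffeomorphism. We assume that the fastest expanding direction carries entropy. This is true of every ergodic Sinai–Ruelle–Bowen measure with $\lambda_1>0$ and of every ergodic measure of positive entropy on a surface. No mixing, uniform hyperbolicity, or regularity of the attractor is assumed. We show that at nearly all times each of the $N^{o(1)}$ nearest neighbors moves away at rate $\lambda_1$, up to an arbitrarily small power of $N$, until the separation saturates. Consequently the estimates of Wolf, Rosenstein, and Kantz are strongly consistent when pairs are followed for times of order $\log N$ before saturation. Wolf's replacement point may be selected from the $N^{o(1)}$ nearest neighbors by any rule. Rosenstein's slope remains consistent under independent, bounded measurement errors that have a bounded density and are scaled by $N^{-a}$, provided that the fit omits an initial segment. Examples show the roles of the entropy condition and of the limit on the number of neighbors.

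KEY WORDS: Dynamical systems; Ergodic theory; Martingale inequalities; Nearest neighbors; Nonlinear time series; Strange attractors.

## 1. INTRODUCTION

A common way to examine a time series for chaos is to find two times at which the system was in almost the same state and to measure how quickly the two continuations separate. This "direct" approach goes back to Guckenheimer (1982) and to Wolf, Swift, Swinney, and Vastano (1985). Versions based on an averaged divergence curve were developed by Sato, Sano, and Sawada (1987), Rosenstein, Collins, and De Luca (1993), and Kantz (1994). We consider these methods for data of the form

$$z_{t+1}=T(z_t),\qquad X_t=\Phi(z_t)\in\mathbb R^d, \tag{1.1}$$

where $z_t$ is an unobserved state and $X_t$ is typically a vector of $d$ lagged measurements.

McCaffrey, Ellner, Gallant, and Nychka (1992) contrasted direct methods with Jacobian methods, which multiply derivatives estimated by regression. They proved consistency for the Jacobian approach, given consistent derivative estimates, and Whang and Linton (1999) and Shintani and Linton (2004) added distribution theory for noisy systems. For deterministic systems, Mera and Morán (2000) gave conditions for convergence of local linear fits, and Sauer, Tempkin, and Yorke (1998) explained the spurious exponents that extra lags can produce.

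Direct methods need no derivatives, but as McCaffrey et al. (1992, sec. 3.1) observed, they take for granted that the measured separation grows at rate $\lambda_1$. The multiplicative ergodic theorem gives this rate only for perturbations outside an exceptional subspace. The perturbations that a direct method uses are differences between points of a single orbit. They are confined to a fractal set, they are dependent, and they are selected after looking at the data. The closest consistency result that we know is that of Lardjane (2004) for a nearest-neighbor estimate in one dimension, where the question of direction does not arise. Śpiewak (2025) showed that the exponents can be approximated from the exact dynamics in delay coordinates, which leaves the sampling question open.

We justify the assumed growth rate in any dimension, for diffeomorphisms whose fastest direction carries entropy and on time scales of order $\log N$. The idea is that a neighbor that stays close for too long provides a forecast of something that cannot be forecast. Entropy has long been used to limit the length of repetitions in a stationary sequence (Ornstein and Weiss 1993; Wyner and Ziv 1989). Here the limit must depend on the initial distance of the pair and on the single exponent $\lambda_1$. We obtain such a limit by combining the partitions of Ledrappier and Young (1985) with a martingale inequality.

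Section 2 gives the assumptions and reviews the relation between exponents and entropy. Section 3 describes the divergence of neighboring data points. Section 4 applies this description to the three estimates, and Section 5 discusses the results. Proofs are in the Appendixes.

## 2. LYAPUNOV EXPONENTS AND ENTROPY FOR DETERMINISTIC SYSTEMS

Two assumptions are in force throughout.

*Assumption 1.* $T$ is a $C^2$ diffeomorphism of a compact Riemannian manifold $\mathcal M$ without boundary. The state $z_0$ is sampled from an ergodic invariant probability measure $\mu$ with entropy $h>0$, and $z_t=T^tz_0$ for all integers $t$.

*Assumption 2.* $\Phi:\mathcal M\to\mathbb R^d$ is Lipschitz, and its restriction to the support $Z$ of $\mu$ has a Lipschitz inverse.

Assumption 2 holds whenever the lag vectors give an embedding, which is the generic situation for $d>2\dim\mathcal M$ (Takens 1981). It remains true if more lags are added. We choose units so that $\Phi(\mathcal M)$ lies in a coordinate cube $Q$ of diameter 1 centered at the origin. The upper box dimension of $Z$ is denoted by $d^*$; note that $d^*\le d$.

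Let $\lambda_1>\cdots>\lambda_p$ be the distinct positive Lyapunov exponents, with multiplicities $m_1,\ldots,m_p$. In particular $\lambda_1=\lim k^{-1}\log\|DT^k(z_0)\|$ with probability 1. The $i$th strong unstable manifold of $z$ is

$$W^i(z)=\Big\{z':\ \limsup_{k\to\infty}\frac1k\log\operatorname{dist}(T^{-k}z,T^{-k}z')\le-\lambda_i\Big\}.$$

We use the following result of Ledrappier and Young (1985, secs. 7 and 9). There are numbers $\gamma_i\in[0,m_i]$, the partial dimensions, such that

$$h=\gamma_1\lambda_1+\cdots+\gamma_p\lambda_p. \tag{2.1}$$

For each $i$ there is also a measurable partition $\xi_i$ such that the element containing $z$ lies in $W^i(z)$ for almost every $z$, the partition $T^{-1}\xi_i$ refines $\xi_i$, and the conditional entropy satisfies

$$H(T^{-1}\xi_i\mid\xi_i)=\gamma_1\lambda_1+\cdots+\gamma_i\lambda_i. \tag{2.2}$$

*Definition 2.1.* Let $\lambda_*$ be the largest $\lambda_i$ for which $\gamma_i>0$. The fastest direction *carries entropy* if $\lambda_*=\lambda_1$.

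This condition holds in two important cases. A Sinai–Ruelle–Bowen (SRB) measure, the usual model for the long-run behavior of a chaotic attractor, satisfies $h=\sum m_i\lambda_i$ (Ledrappier and Strelcyn 1982). Then (2.1) forces $\gamma_1=m_1$. The condition also holds whenever $p=1$. This covers every measure allowed by Assumption 1 for a surface diffeomorphism or a sampled three-dimensional flow. Zero exponents and repeated exponents are permitted.

## 3. DIVERGENCE OF NEIGHBORING DATA POINTS

Reference times $t$ and neighbor times $s$ range over $\{0,\ldots,N-1\}$, and the series is observed for as many further steps as are needed to follow the pairs. Write

$$n=\log N,\qquad \Delta_k=\Delta_k(t,s)=|X_{t+k}-X_{s+k}|,\qquad \nu_t(r)=\#\{s:\Delta_0(t,s)\le r\}.$$

The count $\nu_t(r)$ includes $t$ itself. With probability 1 the orbit is not periodic, so $\Delta_k>0$ for $s\ne t$. By Assumptions 1 and 2 there is a constant $\Gamma>0$ with

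$$|\log\Delta_{k+1}-\log\Delta_k|\le\Gamma. \tag{3.1}$$

Wolf's method selects a neighbor only about once in $n$ steps, at times that depend on the data. A statement that fails at $o(N)$ times could therefore fail at every selection. We need a stronger notion of a small set.

*Definition 3.1.* A sequence of random sets of integers $E_N$ is *sparse* if, with probability 1, $E_N$ can be covered by $o(N/n)$ intervals of length $n$. A statement holds for *nearly all* $t$ if the set of $t$ for which it fails is sparse.

A sparse set has $o(N)$ elements. Finite unions of sparse sets are sparse, and so is the set of integers within $An$ of a sparse set, for any fixed $A$.

Our main result says that very few of the neighbors within distance $r$ are still following the reference orbit after time $\lambda_*^{-1}\log(1/r)$.

**Theorem 3.1.** Under Assumptions 1 and 2 there are constants $\ell_0\in(0,1)$ and $\delta_0>0$ with the following property. Fix $A,b>0$. Call $(r,j)$ *admissible* if $0<r\le1$, $j$ is an integer, and

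$$\lambda_*^{-1}\log(1/r)+bn\le j\le An.$$

Let

$$F_t(r,j)=\{s\ne t:\ \Delta_0\le r,\ \text{ and }\Delta_k\le\ell_0\text{ for }j\le k<j+bn\}.$$

Then for nearly all $t$,

$$|F_t(r,j)|\le N^{-\delta_0b}\,\nu_t(r)\quad\text{for every admissible }(r,j). \tag{3.2}$$

The proof is given in Appendix B. Separations cannot grow appreciably faster than $\lambda_1$ allows, so when $\lambda_*=\lambda_1$ the theorem determines the whole course of the divergence.

**Theorem 3.2.** Suppose that Assumptions 1 and 2 hold and that $\lambda_*=\lambda_1$. For any $A,\varepsilon>0$ there is a $\delta>0$ such that the following is true for nearly all $t$. For every $r\in(0,1]$, all but at most $N^{-\delta}\nu_t(r)$ of the $s\neq t$ with $\Delta_0\le r$ satisfy

$$\big|\log\Delta_k-\min\{\log r+\lambda_1k,\ 0\}\big|\le\varepsilon n\quad\text{for }0\le k\le An. \tag{3.3}$$

A neighborhood with fewer than $N^\delta$ points thus contains no exceptions at all. Given a sequence $K_N\ge1$, call $s\ne t$ a *near neighbor* of $t$ if at most $K_N$ of the points $X_0,\ldots,X_{N-1}$ are strictly closer to $X_t$ than $X_s$ is. The usual exclusion of points that are close in time is covered: the nearest point with $|s-t|>w$ is a near neighbor if $K_N\geq 2w+1$.

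**Corollary 3.3.** Suppose that Assumptions 1 and 2 hold, $K_N=N^{o(1)}$, and $0<\alpha<1/d^*$. There is a constant $A_1$ such that, for any $A,\varepsilon>0$ and nearly all $t$, every near neighbor $s$ of $t$ has the following properties.

(a) $N^{-A_1}\le\Delta_0\le N^{-\alpha}$.

(b) $\Delta_k>\ell_0$ for some $k$ with $1\le k\le\lambda_*^{-1}\log(1/\Delta_0)+\varepsilon n$.

(c) If $\lambda_*=\lambda_1$, then (3.3) holds with $r=\Delta_0$.

## 4. ESTIMATING $\lambda_1$ BY DIRECT METHODS

### 4.1 Following One Pair With Replacement

The method of Wolf et al. (1985) follows one pair at a time. We allow both a separation limit $\ell_N$ and an integer time limit $M_N$. Start at $t_0=0$. At time $t_i<N$ select a near neighbor $s_i$ of $t_i$. Let $k_i$ be the first $k\ge1$ for which $\Delta_k(t_i,s_i)>\ell_N$, or $M_N$ if that is smaller, and put $t_{i+1}=t_i+k_i$. Stop at the first $I$ with $t_I\ge N$. The estimate is

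$$\hat\lambda_W=\frac1{t_I}\sum_{i=0}^{I-1}\log\frac{\Delta_{k_i}(t_i,s_i)}{\Delta_0(t_i,s_i)}.$$

Wolf et al. seek a replacement that is aligned with the previous separation. In the next theorem the selection among near neighbors may depend on the entire series in any way.

**Theorem 4.1.** Suppose that Assumptions 1 and 2 hold, $K_N=N^{o(1)}$, and $M_N=o(N)$.

(a) Let $\lambda_*=\lambda_1$. If $\liminf M_N/n>0$ and $N^{-\alpha}\le\ell_N\le\ell_0$ for some $\alpha\in(0,1/d^*)$, then $\hat\lambda_W\to\lambda_1$ with probability 1.

(b) Without any condition on $\lambda_*$, if $M_N/n\to\infty$ and $\ell_N=\ell\in(0,\ell_0]$ is fixed, then with probability 1

$$\lambda_*\le\liminf\hat\lambda_W\le\limsup\hat\lambda_W\le\lambda_1.$$

### 4.2 Averaged Divergence Curves

Rosenstein et al. (1993) fit a line to the curve

$$S_R(k)=\frac1N\sum_t\log\Delta_k(t,s(t)),$$

where $s(t)$ is the nearest neighbor of $t$. We allow $s(t)$ to be any near neighbor. Kantz (1994) first averages over a neighborhood. Let $\mathcal U_t=\{s:|s-t|>w_N,\ \Delta_0\le N^{-\alpha}\}$ and let $\mathcal T=\{t:\mathcal U_t\neq\emptyset\}$. We use the version of his curve in which separations are distances between state vectors:

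$$S_K(k)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\log\Big(\frac1{|\mathcal U_t|}\sum_{s\in\mathcal U_t}\Delta_k(t,s)\Big).$$

**Theorem 4.2.** Suppose that Assumptions 1 and 2 hold and that $\lambda_*=\lambda_1$. Let $K_N=N^{o(1)}$, $0\le w_N\le N^{o(1)}$, and $0<\alpha<1/d^*$. For $S=S_R$ and for $S=S_K$, with probability 1,

$$\max_{0\le k\le\alpha n/\lambda_1}|S(k)-S(0)-\lambda_1k|=o(n). \tag{4.1}$$

Hence for any $\varepsilon>0$ the least squares slope of $S$ converges to $\lambda_1$, uniformly over subintervals of $[0,\alpha n/\lambda_1]$ of length at least $\varepsilon n$.

Because of this uniformity, the fitting interval may be chosen by inspecting the curve. An automatic choice is to take $\alpha<1/d$ and to fit from 0 to the first $k$ at which $S(k)-S(0)\ge\alpha n/2$. Theorem 4.2 guarantees a linear region that spans a factor of almost $N^{1/d^*}$ in distance, in agreement with the heuristic data requirement of Eckmann and Ruelle (1992).

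### 4.3 Measurement Error

If measurement errors exceed the spacing of the data, then the apparent nearest neighbor is largely determined by the errors. Theorem 3.2 still applies, because it controls almost all of the points from which this neighbor is drawn.

Suppose that we observe $Y_t=X_t+\sigma E_t$, where $\sigma=N^{-a}$, $a>0$, and $E_t=(e_t,\ldots,e_{t-d+1})'$. The $e_t$ are iid, independent of the orbit, and have a bounded density, and $|E_t|\le1$. Let $s(t)$ minimize $|Y_s-Y_t|$ subject to $|s-t|\ge d$, and put

$$S_Y(k)=\frac1N\sum_t\log|Y_{t+k}-Y_{s(t)+k}|.$$

**Theorem 4.3.** Suppose that Assumptions 1 and 2 hold and that $\lambda_*=\lambda_1$. If $0<\alpha<\min\{a,1/d^*\}$ and $0<\varepsilon<\alpha/\lambda_1$, then

$$\max_{\varepsilon n\le k\le k'\le\alpha n/\lambda_1}|S_Y(k')-S_Y(k)-\lambda_1(k'-k)|=o_p(n).$$

### 4.4 Two Examples

*The entropy condition cannot be dropped.* Take any system that satisfies Assumptions 1 and 2. Let $T'$ be a circle diffeomorphism with a fixed point $o$ at which the derivative is $e^{\lambda'}$, where $\lambda'>\lambda_1$. Give $T\times T'$ the invariant measure $\mu\times\delta_o$ and observe only $\Phi(z)$. Both assumptions still hold and the data are unchanged, but the dominant exponent is now $\lambda'$. No estimate can be consistent for both systems.

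*Arbitrary selection from a power of $N$ neighbors can fail.* Let $T$ be the automorphism of the two-dimensional torus with matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, let $\mu$ be Lebesgue measure, and let $\Phi$ be a smooth embedding. Take $K_N=N^{3\eta}$ with $0<\eta<1/4$.

Partition the torus into $O(N^{1-\eta})$ cells, each contained in a rectangle with stable side $N^{-1/2+\eta}$ and unstable side $N^{-1/2}$. All but $o(N)$ of the $z_t$ lie in cells that contain at least $N^{7\eta/8}$ data points. For $s\ne t$ the difference $z_s-z_t=(T^{s-t}-I)z_t$ is uniformly distributed, so $E\nu_t(r)\le1+CNr^2$. By Markov's inequality, all but $o_p(N)$ times satisfy

$$\nu_t(N^{-1/2+\eta/4})\le N^{3\eta/4}\quad\text{and}\quad\nu_t(C'N^{-1/2+\eta})\le N^{3\eta},$$

where $C'N^{-1/2+\eta}$ bounds the diameter of the image of a cell.

Thus all but $o_p(N)$ times have a near neighbor in their own cell with $\Delta_0>N^{-1/2+\eta/4}$. For this neighbor and $k\le\eta n/(4\lambda_1)$ we have $\Delta_k\le C(\Delta_0+N^{-1/2}e^{\lambda_1k})\le2C\Delta_0$. With this selection $S_R(k)-S_R(0)\le o_p(n)$ on that range, by (3.1), and (4.1) fails. The difference between close points and long-lived followers in toral automorphisms was emphasized, for prediction, by Viswanath, Liang, and Serkh (2013).

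## 5. DISCUSSION

It may be surprising that no mixing condition is needed. Ergodicity alone says nothing about how well $N$ observations represent $\mu$ at the scale of nearest-neighbor distances. Our argument never compares the two. It uses only the fact that new information keeps arriving along the fastest direction, at a rate that can be checked by ordinary ergodic averages.

The results also clarify two points of practice. When pairs are followed for times of order $\log N$, preserving the orientation at replacement is not needed for consistency, although it may well reduce the error in small samples. In addition, extra lags do not change the limit. This supports the custom of increasing $d$ until a direct estimate levels off.

The theorems have definite limits. They do not cover Wolf's method with a bounded evolution time, where orientation must play an essential role, and they give no rate of convergence. We have not treated noninvertible maps, measurement errors of fixed size, or noise that enters the dynamics. For the last of these, the reasons that McCaffrey et al. (1992) gave for preferring Jacobian methods are unaffected.

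## APPENDIX A: PRELIMINARY LEMMAS

In the Appendixes $N$ is taken to be large, and $C$ denotes constants that do not depend on $N$.

**Lemma A.1.** There are increasing $\sigma$-fields $\mathcal G_v=T^{-v}\mathcal G_0$, $v\in\mathbb Z$, with the following properties. Let $\hat X_{s|v}\in Q$ be the vector of lower conditional medians of the coordinates of $X_s$ given $\mathcal G_v$.

(a) For each $\chi\in(0,\lambda_*)$, the stationary sequence

$$C_v=\sup_{i\ge0}e^{\chi i}|X_{v-i}-\hat X_{v-i|v}|$$

is finite with probability 1.

(b) The martingale differences $U_v=E(X_v\mid\mathcal G_{v+1})-E(X_v\mid\mathcal G_v)$ satisfy $|U_v|\le1$ and $\omega=E(U_v'X_v)>0$.

*Proof.* Let $\xi=\xi_i$, where $\lambda_i=\lambda_*$, and let $\mathcal G_0$ be the $\sigma$-field of $\xi$. For almost every $z$, the conditional distribution given $\mathcal G_0$ is carried by $W^i(z)$. Hence

$$\sup_{k\ge0}e^{\chi k}|\Phi(T^{-k}z)-\Phi(T^{-k}z')|$$

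is finite for almost every $z'$ under this distribution. It is therefore at most some $K(z)<\infty$ with conditional probability greater than $1/2$. For every $k\ge0$, each coordinate of $\hat X_{-k|0}$ is then within $K(z)e^{-\chi k}$ of the corresponding coordinate of $X_{-k}$. This gives (a).

By (a) and stationarity, $\hat X_{0|k}\to X_0$ in probability. Thus $X_0$ is measurable with respect to $\bigvee_k\mathcal G_k$, and $E(X_0\mid\mathcal G_k)\to X_0$. On the other hand $X_0$ is not $\mathcal G_0$-measurable. If it were, then $z_0$ would be also, by Assumption 2, and the positive entropy in (2.2) would vanish. It follows that $E(X_0\mid\mathcal G_{k+1})\neq E(X_0\mid\mathcal G_k)$ with positive probability for some $k\ge0$.

Replace $\xi$ by the finer partition $T^{-k}\xi$. The proof of (a) is unchanged, and now $E(U_0'X_0)=E|U_0|^2>0$. Finally, $|U_v|\le1$ because both conditional expectations lie in $Q$. ∎

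**Lemma A.2.** Let $g$ be bounded and measurable, and let $A,\varepsilon>0$. For nearly all $t$,

$$\Big|\sum_{v\in J}\{g(z_v)-Eg(z_0)\}\Big|\le\varepsilon n\quad\text{for every interval }J\subset[t-An,t+An].$$

*Proof.* Let $B_M$ be the set of $z_0$ for which the absolute value of this sum exceeds $\varepsilon M'$ for some $M'\ge M$ and some interval $J\subset[-(A+1)M',(A+1)M']$. The ergodic theorem for $T$ and $T^{-1}$ gives $\mu(B_M)\to0$ as $M\to\infty$.

If the assertion fails at $t$ and $n\ge M$, then $z_{t'}\in B_M$ for $t\le t'<t+n$. By the ergodic theorem for the indicator of $B_M$, a set of such times that are $n$ or more apart has at most $\{2\mu(B_M)+o(1)\}N/n$ elements. Take a maximal such set and let $M\to\infty$. ∎

The next lemma rests on a covering bound that is familiar from kernel regression (Devroye and Wagner 1980). Partition $\mathbb R^d$ into cubes of diameter $r$, and let $m_t(r)$ be the number of $s$ for which $X_s$ is in the same cube as $X_t$.

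**Lemma A.3.**

(a) $\sum_t\nu_t(32r)/m_t(r)\le CN$ for every $r>0$.

(b) Let $A,\delta>0$. For nearly all $t$, $\nu_t(16r)\le N^\delta\nu_t(r)$ for every $r\in[N^{-A},1]$.

(c) If $0<\alpha<1/d^*$ and $K_N=N^{o(1)}$, then $\nu_t(N^{-\alpha})>K_N$ for nearly all $t$.

*Proof.* For fixed $s$, the sum of $1/m_t(r)$ over the $t$ with $\Delta_0(t,s)\le32r$ is at most the number of cubes that meet a ball of radius $32r$. Summing over $s$ gives (a).

Since $m_t(r)\le\nu_t(r)$, part (a) shows that $\nu_t(32r)>N^\delta\nu_t(r)$ for at most $CN^{1-\delta}$ times. Apply this to the $O(n)$ powers of 2 in $[N^{-A}/2,1]$, and round a general $r$ down to one of them. This gives (b), because a set of $o(N/n)$ times is sparse.

For (c), at most $N^{\alpha d^*+o(1)}$ cubes of diameter $N^{-\alpha}$ meet $\Phi(Z)$. Those with at most $K_N$ points account for at most $N^{\alpha d^*+o(1)}=o(N/n)$ times. ∎

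**Lemma A.4.** Let $A,\varepsilon>0$. For nearly all $t$, every $s\ne t$ satisfies

$$\log\Delta_{k'}\le\log\Delta_k+\lambda_1(k'-k)+\varepsilon n\quad\text{for }0\le k\le k'\le An.$$

*Proof.* Let $g(z)=\log^+(2\|DT^q(z)\|)$. Because $\lambda_1>0$, bounded convergence allows us to fix $q$ with $Eg(z_0)/q\le\lambda_1+\varepsilon/(3A)$. By compactness there is a $\rho>0$ such that $\|DT^q(z')\|\le2\|DT^q(z)\|$ whenever $\operatorname{dist}(z,z')\le\rho$. The truncated distance $\bar d=\min\{\operatorname{dist},\rho\}$ then satisfies

$$\bar d(T^qz,T^qz')\le e^{g(z)}\bar d(z,z')\quad\text{for all }z,z'.$$

On $Z$, this distance is within a constant factor of $|\Phi(z)-\Phi(z')|$.

Among the residue classes modulo $q$ in $[t+k,t+k')$, take the one on which the sum of $g(z_v)$ is smallest. Iterate the last inequality along this class, and use (3.1) for the at most $2q$ remaining steps. This gives

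$$\log\Delta_{k'}\le\log\Delta_k+\frac1q\sum_{v=t+k}^{t+k'-1}g(z_v)+C.$$

Lemma A.2 completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 3.1

We first show that the series can seldom be forecast, even by the best of many forecasters. A reference point with many followers earlier in the series can be forecast by copying one of them, so such points are sparse. Followers later in the series require a second step.

**Constants.** By Lemma A.1(a) and bounded convergence, we can fix $q_0\ge1$ so that

$$R_v=\sup_{q\ge q_0}|X_{v-q}-\hat X_{v-q|v}|$$

has mean less than $\omega/8$. Since the orbit is not periodic, we can fix $\ell_0\in(0,\omega/16]$ so that $E|X_0-X_{-q}|>2\ell_0$ for $1\le q<q_0$. Put $c=\omega^2/6$ and $\delta_0=c/4$. These constants do not depend on $A$ or $b$. Given $A$ and $b$, let $L=\lceil bn\rceil$ and $\delta=\delta_0b$, so that $N^{4\delta}\le e^{cL}$.

**Sampling.** Let $V_1,V_2,\ldots$ be iid uniform variables on $(0,1)$, independent of the orbit, and adjoin them to every $\mathcal G_v$. The $U_v$ remain martingale differences. The *sample* of a finite set $H$ of integers consists of its elements of ranks $\lceil V_i|H|\rceil$, $1\le i\le\lceil N^{3\delta}\rceil$.

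Suppose that $G\subset H$ are determined by the orbit and that

$$|G|\ge\tfrac12N^{-2\delta}|H|>0. \tag{B.1}$$

Given the orbit, the sample misses $G$ with probability at most $\exp(-N^\delta/2)$. If there are at most $N^2$ such pairs for each $N$, then by the Borel–Cantelli lemma every sample meets its set $G$ for all large $N$.

**Forecasts.** A *forecast at time* $u$ is a sequence of $\mathcal G_v$-measurable vectors $P_v\in Q$, $u\le v<u+L$. It *succeeds* if

$$\sum_{v=u}^{u+L-1}U_v'P_v\ge\omega L/2.$$

A *scheme* assigns to each $u\in[0,2N)$ a list of at most $e^{cL}$ forecasts, with a nonrandom index set. It succeeds at $u$ if one of these forecasts does.

**Lemma B.1.** Let $\beta>0$, and for each $N$ consider a nonrandom collection of at most $e^{\beta N}$ schemes. With probability 1, for all large $N$, no scheme in the collection succeeds at $B=\lceil\beta N/(cL)\rceil$ times that are $L$ or more apart.

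*Proof.* Fix a scheme, $B$ such times, and one forecast at each. The corresponding $BL$ terms $U_v'P_v$ are martingale differences bounded by $1/2$. By the inequality of Azuma (1967), their sum reaches $\omega BL/2$ with probability at most $\exp(-\omega^2BL/2)=e^{-3cBL}$.

There are at most $e^{\beta N}\binom{2N}{B}e^{cBL}$ choices, and $\binom{2N}B=e^{o(N)}$ because $B=o(N)$. The total probability is thus at most $e^{-\beta N+o(N)}$, which is summable. ∎

**Regular times.** Call $t$ *regular* if the following three conditions hold.

(R1) $\nu_t(16r)\le N^\delta\nu_t(r)$ for $N^{-\lambda_*A}\le r\le1$.

(R2) On every interval of $L$ consecutive times that starts in $[t,t+An]$,

$$\sum U_v'X_v\ge\tfrac34\omega L,\qquad\sum R_v\le\tfrac18\omega L,\qquad\sum|X_v-X_{v-q}|>2\ell_0L\quad(1\le q<q_0).$$

(R3) For every admissible $(r,j)$ there is an integer $\tau\in[t,t+j]$ such that $|X_s-\hat X_{s|\tau}|\le r/8$ for all $s\le t$.

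Nearly all $t$ are regular. For (R1) and (R2) this follows from Lemmas A.3(b) and A.2. Note that every admissible $r$ lies in the range of (R1).

For (R3), choose $\chi\in(0,\lambda_*)$ with $(\lambda_*-\chi)A\le\lambda_*b/4$, and choose $K$ with $\Pr(C_0\le K)>1/2$. Apply Lemma A.2 to the indicator of this event. For nearly all $t$ and every admissible $(r,j)$, the interval $[t+j-bn/2,\,t+j]$ then contains a $\tau$ with $C_\tau\le K$. For $s\le t$,

$$|X_s-\hat X_{s|\tau}|\le Ke^{-\chi(\tau-t)}\le KrN^{-\lambda_*b/4}\le r/8.$$

If $t$ is regular and $0\le j\le An$, then by (R2) a forecast at $t+j$ succeeds whenever

$$\sum_v|P_v-X_v|\le\omega L/4. \tag{B.2}$$

In both of the following steps, forecasts at time $u$ are indexed by a position in a sample and by a *label* $(t,j,r,\tau)$. In a label, $t+j=u$, $r$ is a power of 2, $(r,j)$ is admissible, and $t\le\tau\le u$. There are $O(n^3)$ labels for each $u$, so each list has at most $N^{4\delta}\le e^{cL}$ entries. If the set to be sampled is empty, we use the zero forecast.

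**Step 1: Followers in the past.** Call $t$ a *repeat* if, for some admissible $(r,j)$ with $r$ a power of 2, the set

$$G=\{s<t:\ \Delta_0\le2r,\ \text{ and }\Delta_k\le2\ell_0\text{ for }j\le k<j+L\}$$

has at least $\frac12N^{-2\delta}\nu_t(4r)$ elements. We show that the repeats are sparse.

Define a single scheme as follows. For each label, sample the set

$$H=\{0\le s\le t-q_0:\ |\hat X_{s|\tau}-\hat X_{t|\tau}|\le3r\}.$$

For each sampled $s$, put $q=t-s$ and $P_v=\hat X_{v-q|v}$. This is a forecast, because $q$ is $\mathcal G_u$-measurable.

Let $t$ be a regular repeat, with $(r,j)$ as in the definition and $\tau$ as in (R3). The last condition in (R2) shows that every $s\in G$ has $t-s\ge q_0$. Condition (R3) then gives $G\subset H$ and $|H|\le\nu_t(4r)$. Thus (B.1) holds, and the sample contains some $s\in G$. For this $s$,

$$|P_v-X_v|\le|\hat X_{v-q|v}-X_{v-q}|+|X_{v-q}-X_v|\le R_v+2\ell_0.$$

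By (R2) and the choice of $\ell_0$, this implies (B.2). The scheme therefore succeeds at $t+j$.

Lemma B.1 applies to this one scheme for every $\beta>0$, so its success times are sparse. Each regular repeat is within $An$ of a success time, and the irregular times are sparse. Hence the repeats are sparse.

**Step 2: All followers.** Suppose that $t$ is regular and that (3.2) fails at $(r_0,j)$. Put $F=F_t(r_0,j)$, and let $r\in[r_0,2r_0)$ be a power of 2. Then $(r,j)$ is admissible, and by (R1)

$$|F|>N^{-\delta}\nu_t(r_0)\ge N^{-2\delta}\nu_t(5r).$$

Let $G^*$ consist of the members of $F\cup\{t\}$ that are preceded in time by at least $|F|/2$ other members. Any two members are within $2r$ of each other initially, and within $2\ell_0$ at steps $j,\ldots,j+L-1$. Also $\nu_s(4r)\le\nu_t(5r)$ for every member $s$. It follows that

$$\text{every }s\in G^*\text{ is a repeat, and }|G^*|\ge|F|/2\ge\tfrac12N^{-2\delta}\nu_t(4r). \tag{B.3}$$

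These repeats may lie in the future of $t$. By Step 1, however, they occupy so little of the series that we can afford one scheme for every possible description of them.

Divide $[0,N)$ into consecutive blocks of $\lceil n\rceil$ times, the last possibly shorter. Since $T$ and $\Phi$ are Lipschitz and $\mathcal M$ is a compact manifold, there are a constant $A_2$ and a nonrandom set $\mathcal N\subset Z$ of at most $N^{A_2}$ points with the following property. Every $z\in Z$ has an approximant $y\in\mathcal N$ for which

$$|\Phi(T^iy)-\Phi(T^iz)|\le\min\{\ell_0,\ N^{-\lambda_*A}/8\}\quad\text{for }0\le i\le(A+b+2)n. \tag{B.4}$$

Fix $\beta>0$. A *table* is a list of at most $\beta N/n$ blocks, together with a point of $\mathcal N$ for each. The number of tables is at most

$$2^{N/n+1}N^{A_2\beta N/n}\le e^{2A_2\beta N}.$$

If $s$ lies in a listed block with first time $s_0$ and point $y$, put $\tilde X_{s,k}=\Phi(T^{s-s_0+k}y)$. For a given table these vectors are nonrandom. The table defines a scheme: for each label, sample

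$$H=\{s\text{ in a listed block}:\ |\tilde X_{s,0}-\hat X_{t|\tau}|\le3r\},$$

and for each sampled $s$ use the forecast $P_{t+k}=\tilde X_{s,k}$, $j\le k<j+L$.

Now list the blocks that contain a repeat. Give each one the first approximant of its initial state, in a fixed ordering of $\mathcal N$. By Step 1 this is a table for all large $N$. It is determined by the orbit and does not depend on the $V_i$.

Consider this table and the time $t$ above, with $\tau$ as in (R3). From (B.3), (B.4), and (R3) we obtain $G^*\subset H$ and $|H|\le\nu_t(4r)$. Thus (B.1) holds, and the sample contains some $s\in G^*$. For this $s$ we have $|P_v-X_v|\le2\ell_0$ throughout the forecast, which implies (B.2).

One of the schemes therefore succeeds within $An$ of every regular time at which (3.2) fails. By Lemma B.1, applied to the schemes of all tables, its success times are covered by at most $\lceil2A_2\beta N/(cL)\rceil$ intervals of length $2L$. The regular times at which (3.2) fails are consequently covered by at most $C\beta N/n$ intervals of length $n$, where $C$ does not depend on $\beta$. Letting $\beta\to0$ along a sequence proves the theorem. ∎

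## APPENDIX C: PROOFS OF THE REMAINING RESULTS

First apply Theorem 3.1 with $b=2/\delta_0$, $A=b+1$, $r=1$, and $j=\lceil bn\rceil$. The right side of (3.2) is then less than 1. Put $A_0=2b+1$ and $A_1=\Gamma A_0+1$. Using (3.1), we find that for nearly all $t$ every $s\ne t$ satisfies

$$\Delta_k>\ell_0\ \text{ for some }1\le k\le A_0n,\qquad\text{and hence}\qquad\Delta_0\ge N^{-A_1}. \tag{C.1}$$

**Proof of Theorem 3.2.** By (C.1) we need only consider $r\ge N^{-A_1}$. Put $b=\varepsilon/(2\lambda_1+2)$ and $A'=\max\{A,A_1/\lambda_1\}+2b+1$. Apply Theorem 3.1 with constants $A'$ and $b$, and apply Lemma A.4 with constant $A'$ and tolerance $b$. The upper bound in (3.3) follows from the lemma and from $\Delta_k\le1$.

Discard each $s$ that belongs to $F_t(r,j)$ for some admissible $j$. This removes at most $A'nN^{-\delta_0b}\nu_t(r)\le N^{-\delta}\nu_t(r)$ neighbors, where $\delta=\delta_0b/2$. Let $k_0=\lambda_1^{-1}\log(1/r)$. Given $k\le An$, take $j=\lceil\max\{k,k_0\}+bn\rceil$. Each remaining $s$ has $\Delta_{k'}>\ell_0$ for some $k'\in[j,j+bn)$. By Lemma A.4,

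$$\log\Delta_k\ge\log\ell_0-\lambda_1(k'-k)-bn\ge-\lambda_1(k_0-k)^+-\varepsilon n.$$

Since $-\lambda_1(k_0-k)^+=\min\{\log r+\lambda_1k,0\}$, this is the lower bound in (3.3). ∎

**Proof of Corollary 3.3.** Part (a) follows from (C.1) and Lemma A.3(c). Let $r=\Delta_0$. By the definition of a near neighbor, $\nu_t(r/2)\le K_N$. For any fixed $\delta>0$ and nearly all $t$, Lemma A.3(b) therefore gives $\nu_t(r)\le N^{\delta/2}K_N<N^\delta$. The exceptional sets in Theorems 3.1 and 3.2 are then empty at this radius. This proves (c). It also proves (b), on taking $b=\varepsilon/3$ and $j=\lceil\lambda_*^{-1}\log(1/r)+bn\rceil$. ∎

**Proof of Theorem 4.1.** In case (b) take any $\alpha\in(0,1/d^*)$. In both cases choose $\alpha'\in(\alpha,1/d^*)$ and $\varepsilon\in(0,1)$, and put $A=A_1/\lambda_*+1$. Let $E$ be the sparse set on which Corollary 3.3, with $\alpha'$, or Lemma A.4 fails. Write $g_i$ for the $i$th summand in $\hat\lambda_W$.

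We first show that the segments $[t_i,t_{i+1})$ with $t_i\in E$ have total length $o(N)$. Let $E'$ be the sparse set on which the first assertion of (C.1) fails when $N$ is replaced by $2N$. We have $\Delta_k(t_i,s_i)\le\ell_0$ for $1\le k<k_i$, and all times involved are less than $N+M_N<2N$. Thus $t_i+k\in E'$ whenever $k\ge0$ and $k+A_0\log(2N)<k_i$. Every time in a segment that starts in $E$ is therefore within $A_0\log(2N)+1$ of $E\cup E'$, which proves the claim. By (3.1), these segments contribute $o(N)$ to $\sum|g_i|$.

Now let $t_i\notin E$. By Corollary 3.3(a), (3.1), and the conditions on $\ell_N$ and $M_N$,

$$k_i\ge\min\{M_N,\ (\alpha'-\alpha)n/\Gamma\}\ge c_1n,$$

where $c_1>0$ does not depend on $\varepsilon$. By Corollary 3.3(b),

$$k_i\le\lambda_*^{-1}\log(1/\Delta_0)+\varepsilon n\le An. \tag{C.2}$$

In case (a), (C.2) gives $\log\Delta_0+\lambda_1k_i\le\lambda_1\varepsilon n$. Corollary 3.3(c) then yields

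$$|g_i-\lambda_1k_i|\le(1+\lambda_1)\varepsilon n\le(1+\lambda_1)\varepsilon k_i/c_1.$$

In case (b) the time limit is not reached, so $\Delta_{k_i}>\ell$. By (C.2) and Lemma A.4,

$$\log\ell+\lambda_*(k_i-\varepsilon n)\le g_i\le\lambda_1k_i+\varepsilon n.$$

In either case use $n\le k_i/c_1$, sum over $i$, and divide by $t_I=\sum k_i$. Then let $N\to\infty$ and $\varepsilon\to0$. ∎

**Proof of Theorem 4.2.** Fix $\varepsilon>0$ and consider $k\le\alpha n/\lambda_1$. For nearly all $t$, Corollary 3.3 shows that the contribution $\log(\Delta_k/\Delta_0)$ to $S_R(k)-S_R(0)$ is within $\varepsilon n$ of $\lambda_1k$.

For $S_K$, put $r=N^{-\alpha}$. Lemma A.3(c), with $4(2w_N+1)$ in place of $K_N$, gives $|\mathcal U_t|\ge\frac34\nu_t(r)$ for nearly all $t$. By Theorem 3.2, at least half of $\mathcal U_t$ then satisfies (3.3). By Lemma A.4, all of $\mathcal U_t$ satisfies the upper bound in (3.3). The logarithm of the mean separation is thus within $\varepsilon n+\log2$ of $\log r+\lambda_1k$.

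For either curve, each of the remaining $o(N)$ times contributes at most $\Gamma k$ in absolute value before averaging, by (3.1). Letting $\varepsilon\to0$ gives (4.1). Finally, a perturbation bounded by $x$ changes the least squares slope on an interval of length $J$ by at most $Cx/J$. ∎

**Proof of Theorem 4.3.** Put $r_t=\max\{\sigma,\ \min_{|s-t|\ge d}\Delta_0(t,s)\}$. Measurement error changes each distance by at most $2\sigma$, so $\Delta_0(t,s(t))\le5r_t$. By Corollary 3.3(a), with $K_N=2d$ and an exponent slightly larger than $\alpha$, we have $5r_t\le N^{-\alpha}$ for nearly all $t$.

Fix $\eta\in(0,\lambda_1\varepsilon/2)$. Apply Theorem 3.2 with $A=\alpha/\lambda_1$, tolerance $\eta$, and radius $5r_t$. Let $B_t$ be the set of neighbors that violate (3.3). It depends only on the orbit, and $|B_t|\le N^{-\delta}\nu_t(5r_t)$ for nearly all $t$. We claim that $s(t)\notin B_t$ for all but $o_p(N)$ times.

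If $r_t>\sigma$, then $\nu_t(r_t/2)<2d$. By Lemma A.3(b), $B_t$ is empty for all but $o(N)$ such times.

If $r_t=\sigma$, write $m=m_t(\sigma)$. By Lemma A.3(a), all but $o(N)$ such times have $\nu_t(5\sigma)\le N^{\delta/4}m$, and hence $|B_t|\le N^{-3\delta/4}m$. We need only consider $m\ge N^{3\delta/4}$, because otherwise $B_t$ is empty. Put

$$\rho=\sigma(N^{\delta/2}/m)^{1/d}\le\sigma.$$

The $m$ observed vectors that arise from one cube lie in a set of diameter at most $3\sigma$. This set can be divided into at most $CmN^{-\delta/2}$ pieces of diameter at most $\rho$. If the piece containing $Y_t$ has at least $2d$ of these vectors, then $|Y_{s(t)}-Y_t|\le\rho$. Summing over cubes shows that this fails for at most $CN^{1-\delta/2}$ times.

On the other hand, $E_s$ and $E_t$ are independent with bounded densities when $|s-t|\ge d$. Given the orbit, the probability that some such $s\in B_t$ has $|Y_s-Y_t|\le\rho$ is at most

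$$C|B_t|(\rho/\sigma)^d\le CN^{-\delta/4}.$$

The claim now follows from Markov's inequality.

For all but $o_p(N)$ times and all $k\in[\varepsilon n,\alpha n/\lambda_1]$, we therefore have

$$|\log\Delta_k(t,s(t))-\log(5r_t)-\lambda_1k|\le\eta n.$$

In particular $\Delta_k\ge\sigma N^\eta$, so measurement error changes its logarithm by $o(1)$.

It remains to bound the other terms. A union bound shows that, with probability tending to 1, $\sigma N^{-3}\le|Y_s-Y_t|\le3$ for all $0\le s,t<2N$ with $|s-t|\ge d$. On this event every logarithm in $S_Y$ is $O(n)$, so the exceptional times contribute $o_p(n)$ to the average. Letting $\eta\to0$ completes the proof. ∎
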